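# Radial Basis Function Regularization for Linear Inverse Problems on Closed Manifolds: Optimality and Inconsistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

For periodic functions, regularization with a fixed Gaussian or multiquadric kernel is known to be rate optimal over all Sobolev classes in mildly ill-posed problems. We show that on a closed submanifold $M$ of Euclidean space this property depends on the embedding. The setting is an elliptic inverse problem in white noise, with squared $L_2$ loss and a kernel restricted from the ambient space. A fixed Gaussian kernel, tuned as on a sphere, is rate optimal if and only if $M$ is algebraic. Suitably tuned inverse multiquadrics are rate optimal on every real analytic $M$. In contrast, arbitrarily $C^\infty$-close to any closed hypersurface there is a smooth one on which both methods are inconsistent, for every positive degree of ill-posedness and even with the best tuning parameter in hindsight. For positive degrees of ill-posedness, no fixed infinitely differentiable kernel with a positive spectral density has a polynomial rate on a Baire generic hypersurface. Shrinking the Gaussian bandwidth restores the minimax rate on every smooth $M$, and we show that in ill-posed problems a deterministic bandwidth cannot in general shrink more slowly.

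**Keywords:** Algebraic manifold, inconsistency, inverse problem, minimax rate of convergence, radial basis function, regularization.

## 1 Introduction

A major attraction of radial basis functions is that they need no mesh and no parametrization. Given a positive definite radial function $\Phi$ on $\mathbb R^D$, the kernel $\Phi(z-z')$ can be used unchanged on any curve or surface $M\subset\mathbb R^D$. Suppose that a function $f$ on $M$ is observed through a linear operator $A$,
$$Y=Af+\epsilon\xi, \tag{1}$$
where $\xi$ is Gaussian white noise. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Phi$. The method of regularization estimates $f$ by the restriction $\hat f_\lambda$ to $M$ of
$$\hat F_\lambda=\arg\min_{F\in\mathcal H}\left\{\|AF\|^2-2\langle Y,AF\rangle+\lambda\|F\|_{\mathcal H}^2\right\}. \tag{2}$$

For periodic functions and periodized kernels, Lin and Brown (2004) and Lin and Yuan (2006) analyzed the direct problem, in which $A$ is the identity. Valencia and Yuan (2013) turned to inverse problems. They found that one fixed Gaussian or multiquadric kernel attains the minimax rate for every Sobolev order and every degree of ill-posedness, with only $\lambda$ to be tuned. Their analysis uses the fact that the trigonometric basis diagonalizes both the operator and the kernel. This leaves open whether the conclusion holds on the general curves and surfaces for which radial basis functions are designed.

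Several neighboring questions have been answered. Kernels of Matérn or Wendland type induce Sobolev spaces on every smooth $M$ (Fuselier and Wright (2012)). The theory of Hilbert scales (Natterer (1984)) then applies for a bounded range of smoothness, whatever the embedding. In direct regression on manifolds, Gaussian kernels with shrinking bandwidth are optimal up to logarithmic factors (Yang and Dunson (2016); Hamm and Steinwart (2021)). Lin and Reimherr (2025) study a fixed bandwidth in direct regression on Euclidean domains. Altschuler and Parrilo (2023) show that smooth kernels have approximations of low rank on algebraic varieties. Karvonen and Oates (2026) criticize analytic kernels for overconfidence and ill-conditioning. None of these works determines whether (2), with a fixed infinitely smooth kernel, converges in an inverse problem on a smooth surface.

We show that it need not. Our main result gives a $C^\infty$-dense set of closed hypersurfaces on which Gaussian and inverse multiquadric regularization are inconsistent in every elliptic problem with a positive degree of ill-posedness. The failure occurs at a single function of any prescribed Sobolev order, for every choice of $\lambda$, and even without noise. It cannot occur in the direct problem. It is related in spirit to the divergence of least squares projection found by Seidman (1980), but here the operator and the kernel are standard and only the surface is constructed.

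We also determine conditions under which the periodic theory survives. For the Gaussian kernel, with the tuning appropriate to a sphere, it survives exactly on algebraic manifolds. For inverse multiquadrics it survives on all real analytic manifolds. On general smooth manifolds it is recovered by shrinking the bandwidth.

Section 2 describes the setting. Section 3 states the results, and Section 4 contains the proofs.

## 2 Radial Basis Function Regularization on Closed Manifolds

### 2.1 The manifold and the operator

Throughout, $M\subset\mathbb R^D$ is a compact $C^\infty$ submanifold without boundary, of dimension $1\le d<D$. It is a hypersurface if $D=d+1$. We call $M$, or an open subset of it, *algebraic* if it lies in a real algebraic set of dimension $d$. An algebraic $M$ is real analytic (Malgrange (1966), Chapter VI).

Let $\mathcal P_n$ denote the polynomials on $\mathbb R^D$ of degree at most $n$. The Hilbert polynomial of a variety has degree equal to its dimension. Hence, for open $U\subset M$, the ratio $n^{-d}\dim(\mathcal P_n|_U)$ is bounded if $U$ is algebraic and tends to infinity otherwise.

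A property holds for a *generic hypersurface* if, for each closed $d$-manifold $\Sigma$, it holds on a dense $G_\delta$ set of embeddings $\Sigma\to\mathbb R^{d+1}$ in the $C^\infty$ topology.

Let $\Delta$ be the Laplace–Beltrami operator, and let $(1-\Delta)\varphi_i=\mu_i^2\varphi_i$ with $\{\varphi_i\}$ an orthonormal basis of $L_2(M)$. By Weyl's law, $\mu_i/i^{1/d}$ has a positive limit. The Sobolev norms are
$$\|f\|_t^2=\sum_i\mu_i^{2t}\langle f,\varphi_i\rangle^2,\qquad t\in\mathbb R.$$
For a function on $\mathbb R^D$, the norms $\|\cdot\|_t$ and $\|\cdot\|_\infty$ and the operator $A$ refer to its restriction to $M$.

We assume that $A$ is a bounded injective operator from $L_2(M)$ to a Hilbert space, and that $A^*A$ is a classical elliptic pseudodifferential operator of order $-2\beta$. The number $\beta\ge0$ is the degree of ill-posedness. Examples are $(1-\Delta)^{-\beta/2}$ and the single layer potential on a surface in $\mathbb R^3$, for which $\beta=1$. Ellipticity and injectivity give
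$$\|Af\|\asymp\|f\|_{-\beta},\qquad \|A^*Af\|_t\le C_t\|f\|_{t-2\beta}. \tag{3}$$
Here $a\asymp b$ means that $a/b$ is bounded above and away from zero. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 Parameter spaces

For $\alpha>0$ let $\Theta^\alpha=\{f:\|f\|_\alpha\le1\}$, and put
$$N=\epsilon^{-2/(2\alpha+2\beta+d)},\qquad\text{so that}\qquad \epsilon^2N^{2\beta+d}=N^{-2\alpha}.$$
The minimax risk over $\Theta^\alpha$ has order $N^{-2\alpha}$ as $\epsilon\to0$ (see Mathé and Pereverzev (2001); Cavalier (2008)). We compare it with
$$\mathcal R(\lambda)=\sup_{f\in\Theta^\alpha}\mathbb E\|\hat f_\lambda-f\|_0^2,\qquad \mathcal R_*=\sup_{f\in\Theta^\alpha}\mathbb E\inf_{\lambda>0}\|\hat f_\lambda-f\|_0^2 .$$
A lower bound for $\mathcal R_*$ applies to every rule for choosing $\lambda$, including data-driven rules.

### 2.3 Radial basis functions

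Write $\Phi(z)=\int e^{i\omega\cdot z}\tilde\Phi(\omega)\,d\omega$. We always assume that the spectral density $\tilde\Phi$ is radial, integrable and positive, in the sense of being bounded away from zero on bounded sets. Then $\mathcal H$ consists of the real functions $F(z)=\int e^{i\omega\cdot z}\tilde F(\omega)\,d\omega$ with
$$\|F\|_{\mathcal H}^2=\int|\tilde F|^2/\tilde\Phi<\infty .$$
We consider three types of kernel.

1. The *Gaussian* kernel $\Phi(z)=\exp(-|z|^2/2\varrho^2)$ with bandwidth $\varrho$.
2. Kernels of *multiquadric type*, for which $\tilde\Phi(\omega)\ge ce^{-a|\omega|}$ and $\int\tilde\Phi(\omega) e^{b|\omega|}d\omega<\infty$ for some $a,b>0$. These include all inverse multiquadrics $(\varrho^2+|z|^2)^{-\gamma}$, $\gamma>0$.
3. *Smooth* kernels, for which all moments of $\tilde\Phi$ are finite. These include the first two types.

By the Cauchy–Schwarz inequality, $\|F\|_{C^k(\mathbb R^D)}\le C_k\|F\|_{\mathcal H}$ for a smooth kernel. For the first two types, each $F\in\mathcal H$ also extends holomorphically to a fixed strip around $\mathbb R^D$, where $|F|\le C\|F\|_{\mathcal H}$.

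## 3 Main Results

All limits are as $\epsilon\to0$ unless stated otherwise. The first theorem concerns a Gaussian kernel whose bandwidth does not change with the noise level.

**Theorem 1** *Let $\Phi$ be a fixed Gaussian kernel, $\alpha>0$ and $\beta\ge0$.*

*(a) (Algebraic manifolds) Let $\log(1/\lambda)\asymp N\log N$. If $M$ is algebraic, then $\mathcal R(\lambda)\asymp N^{-2\alpha}$. If $M$ is not algebraic, then $N^{2\alpha}\mathcal R(\lambda)\to\infty$.*

*(b) (Partly algebraic manifolds) If $M$ is not algebraic but has a nonempty algebraic open subset, then $N^{2\alpha}\mathcal R_*\to\infty$.*

*(c) (Analytic manifolds) There is a real analytic closed curve in $\mathbb R^3$ on which $\limsup N^{2\alpha}\mathcal R_*=\infty$ whenever $\beta>0$.*

Thus spheres, ellipsoids and tori of revolution behave as the periodic theory suggests. By (a) and (b), a manifold with a flat or spherical piece admits a rate optimal tuning if and only if the whole manifold is algebraic. Kernels of multiquadric type require less of the geometry.

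**Theorem 2** *Let $\Phi$ be of multiquadric type, $M$ real analytic, $\alpha>0$ and $\beta\ge0$. If $\log(1/\lambda)\asymp N$, then $\mathcal R(\lambda)\asymp N^{-2\alpha}$.*

Beyond the analytic class, both methods can fail completely. This is our main result.

**Theorem 3** *Every $C^\infty$ neighborhood of a closed hypersurface contains a smooth hypersurface $M$ on which, for each $\alpha>0$, there is an $f\in\Theta^\alpha$ with the following properties. Let $\Phi$ be any fixed kernel that is Gaussian or of multiquadric type, and let $A$ have any degree $\beta>0$.*

*(a) (Divergence) For each $\epsilon\in[0,1]$, almost surely $\|\hat f_\lambda\|_0\to\infty$ as $\lambda\to0$.*

*(b) (Inconsistency) For every $\eta>0$ there is $c>0$ such that*
$$\mathbb P\Big(\inf_{\lambda>0}\|\hat f_\lambda-f\|_0\ge c\Big)\ge1-\eta\qquad\text{for all }\epsilon\in[0,1].$$

Algebraic hypersurfaces are also $C^\infty$-dense. An arbitrarily small smooth deformation, of a circle for instance, can therefore turn a minimax method into an inconsistent one, and conversely.

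The condition $\beta>0$ is necessary. When $\beta=0$, the squared bias is at most $C\inf_F\{\|f-F\|_0^2+\lambda\|F\|^2_{\mathcal H}\}$ and the variance is at most $C\epsilon^2/\lambda$. The choice $\lambda=\epsilon$ is then consistent on every $M$.

The surfaces in Theorem 3 are specially constructed. A weaker failure is typical in the sense of Baire category, and it affects every smooth kernel.

**Theorem 4** *Let $\Phi$ be any fixed smooth kernel. On a generic hypersurface, for all $\alpha>0$ and all $A$ of degree $\beta>0$,*
$$\limsup\ \epsilon^{-\delta}\,\mathcal R_*=\infty\qquad\text{for every }\delta>0 .$$

The remedy is to control the resolution through the bandwidth and to keep $\lambda$ only polynomially small.

**Theorem 5** *Let $\Phi$ be Gaussian with a bandwidth $\varrho$ depending on $\epsilon$, and let $\alpha>0$.*

*(a) (Sufficiency) If $\varrho=N^{-1}\sqrt{\log N}$ and $\lambda=\epsilon^{2D+2}$, then $\mathcal R(\lambda)\asymp N^{-2\alpha}$ on every smooth $M$ and for every $\beta\ge0$.*

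*(b) (Necessity) Let $\beta>0$, and let $\varrho\le1$ and $\lambda>0$ be given deterministic functions of $\epsilon$. If $\limsup\varrho N/\sqrt{\log N}=\infty$, then $\limsup N^{2\alpha}\mathcal R(\lambda)=\infty$ on a generic hypersurface.*

As in Valencia and Yuan (2013), the tunings in our upper bounds depend on $\alpha$ and $\beta$. We do not treat severely ill-posed operators. Table 1 collects the conclusions.

| Kernel | Algebraic $M$ | Real analytic $M$ | Smooth $M$ |
|---|---|---|---|
| Gaussian, fixed $\varrho$ | optimal | can be suboptimal | can be inconsistent |
| Multiquadric type, fixed | optimal | optimal | can be inconsistent |
| Gaussian, $\varrho=N^{-1}\sqrt{\log N}$ | optimal | optimal | optimal |

Table 1: Performance over $\Theta^\alpha$ with the best choice of $\lambda$, for $\beta>0$.

## 4 Risk Analysis

There is no common diagonalization of $A$ and $\Phi$, so we begin with four lemmas that replace the sequence model. The first gives the upper bounds.

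**Lemma 1** *Suppose that $N\geq1$ and that the following hold with a constant $C_0$.*

*(i) For $t\in\{\alpha,\beta\}$ and $\|u\|_t\le1$, there is $U\in\mathcal H$ with $\|u-U\|_0\le C_0N^{-t}$ and $\lambda\|U\|_{\mathcal H}^2\le C_0N^{-2\alpha-4\beta}$.*

*(ii) There is a linear map $S:\mathcal H\to C(M)$ of rank at most $C_0N^d$ such that $\|SF\|_0\le C_0N^\beta\|SF\|_{-\beta}$ and $\|F-SF\|_\infty\le\sqrt\lambda\|F\|_{\mathcal H}$.*

*Then $\mathcal R(\lambda)\le CN^{-2\alpha}$, where $C$ depends only on $C_0$, $M$, $A$ and $\alpha$.*

*Proof.* Put $Q(F)=\|AF\|^2+\lambda\|F\|^2_{\mathcal H}$. By (ii) and (3),
$$\|SF\|_0^2+\|F\|_0^2\le CN^{2\beta}Q(F). \tag{4}$$
If $\{e_i\}$ is a $Q$-orthonormal basis of $\mathcal H$, then $\hat F_\lambda=\sum\langle Y,Ae_i\rangle e_i$. The covariance matrix of the coefficients is at most $\epsilon^2I$, so the variance is at most $\epsilon^2\sum\|e_i\|_0^2$. The rank bound and (4) give $\sum\|Se_i\|_0^2\le CN^{2\beta+d}$. Also $\sum|(e_i-Se_i)(z)|^2\le1$ for each $z\in M$, by (ii). Hence the variance is at most $C\epsilon^2N^{2\beta+d}=CN^{-2\alpha}$.

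For the bias we use the Aubin–Nitsche duality argument. Put $\lambda'=\lambda N^{2\beta}$, and let $F_0$ minimize $\|f-F\|_0^2+\lambda'\|F\|_{\mathcal H}^2$. By (i), the minimum is at most $CN^{-2\alpha}$. For $\|u\|_\beta\le1$ and the corresponding $U$,
$$\langle f-F_0,u\rangle=\langle f-F_0,u-U\rangle+\lambda'\langle F_0,U\rangle_{\mathcal H}=O(N^{-\alpha-\beta}).$$
Thus $\|f-F_0\|_{-\beta}\le CN^{-\alpha-\beta}$. Since $\mathbb E\hat F_\lambda$ minimizes $\|A(f-F)\|^2+\lambda\|F\|_{\mathcal H}^2$,
$$Q(F_0-\mathbb E\hat F_\lambda)\le\|A(f-F_0)\|^2+\lambda\|F_0\|_{\mathcal H}^2\le CN^{-2\alpha-2\beta}.$$
Now (4) and the triangle inequality give $\|f-\mathbb E\hat f_\lambda\|_0\le CN^{-\alpha}$. ∎

We verify (i) using band-limited approximation. For $t\ge0$, $\|u\|_t\le1$ and $\nu\ge1$, there is $U$ with
$$\operatorname{supp}\tilde U\subset\{|\omega|\le\nu\},\qquad\|\tilde U\|_{L_2}\le C,\qquad\|u-U\|_0\le C\nu^{-t}. \tag{5}$$
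For $t=0$ take $U=0$. For $t>0$, the trace theorem extends $u$ boundedly to the Sobolev space of order $t+(D-d)/2$ on $\mathbb R^D$. Let $U$ be the part of the extension with frequencies $|\omega|\le\nu$. A function $g$ with frequencies $|\omega|\le R$, $R\geq 1$, equals its convolution with a Schwartz function dilated to scale $1/R$, which gives $\|g\|_0\le CR^{(D-d)/2}\|g\|_{L_2(\mathbb R^D)}$. Summing over the dyadic shells beyond $\nu$ proves (5).

The lower bounds rest on the normal equation of (2),
$$\langle\hat f_\lambda-f,A^*AG\rangle=\epsilon\langle\xi,AG\rangle-\lambda\langle\hat F_\lambda,G\rangle_{\mathcal H},\qquad G\in\mathcal H. \tag{6}$$
In the next two lemmas, $\Phi$ is smooth, $\|f\|_0\le1$ and $\epsilon\le1$.

**Lemma 2** *There are a constant $\zeta\ge1$, independent of $f$ and $\epsilon$, and a random variable $Z$ with $\mathbb EZ^2\le\zeta^2$, such that*
$$\|\hat F_\lambda\|_{\mathcal H}\le Z\lambda^{-3/4}\qquad\text{for all }\lambda>0 .$$
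*For Gaussian kernels with $\varrho\le1$ one can take $\zeta=C\varrho^{-d}$.*

*Proof.* Let $\sigma_i$ be the singular values of $F\mapsto AF$ on $\mathcal H$, and let $Y_i$ be the corresponding coordinates of $Y$. Since $\|F\|_{2d}\le C\|F\|_{\mathcal H}$, we have $\sigma_i\le Ci^{-2}$. In the Gaussian case this constant is $O(\varrho^{-2d})$. The coordinates of $\hat F_\lambda$ are $\sigma_iY_i/(\sigma_i^2+\lambda)$, and $\sigma_i^2+\lambda\ge\sigma_i^{1/2}\lambda^{3/4}$. Take $Z^2=\sum\sigma_iY_i^2$. ∎

**Lemma 3** *Let $\epsilon>0$, and let $\mathcal G\subset\mathcal H$ be a subspace of dimension $J\ge1$ on which*
$$\|G\|_{\mathcal H}\le T\|G\|_{-\beta},\qquad\|G\|_{-2\beta}\le\kappa\|G\|_{-\beta}.$$
*Put $\lambda_0=c(\epsilon/(\zeta T))^4$. With probability at least $3/4$,*
$$\inf_{\lambda\le\lambda_0}\|\hat f_\lambda-f\|_0^2\ge c\,\epsilon^2J\kappa^{-2}\qquad\text{and}\qquad\sup_{\lambda\ge\lambda_0}\|\hat F_\lambda\|_{\mathcal H}\le C\zeta^4(T/\epsilon)^3 .$$
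*The constants $c$ and $C$ depend only on $M$ and $A$.*

*Proof.* Let $G$ maximize $\langle\xi,AG\rangle$ over $G\in\mathcal G$ with $\|AG\|=1$. The square of the maximum has a $\chi^2_J$ distribution. So, with probability at least $3/4$, the maximum exceeds $c_1\sqrt J$ for an absolute constant $c_1$, and $Z\le3\zeta$.

On this event the second bound follows from Lemma 2. For $\lambda\le\lambda_0$, the last term of (6) is at most $C\zeta\lambda^{1/4}T\le c_1\epsilon/2$ in absolute value, if $c$ is small. Since $\|A^*AG\|_0\le C\kappa$ by (3), the first bound follows from (6). ∎

For large $\lambda$ we use a standard width bound. Let $U\subset M$ be nonempty and open, and let $V\subset L_2(U)$ have dimension at most $J$. Then
$$\text{some }f\in\Theta^\alpha\text{ has }L_2(U)\text{ distance at least }c_UJ^{-\alpha/d}\text{ from }V. \tag{7}$$
Indeed, $J+1$ disjoint bumps in $U$ of width $cJ^{-1/d}$ span a space on which $\|f\|_\alpha\le CJ^{\alpha/d}\|f\|_0$. This space has a nonzero element orthogonal to $V$.

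The last lemma compares $\mathcal H$ with polynomials. Products of polynomials with a Gaussian weight are used for a similar purpose by Lin and Reimherr (2025). Write $|p|_1$ for the sum of the absolute values of the coefficients of $p$. This norm is submultiplicative.

**Lemma 4** *Fix a ball containing $M$. The following hold for all large $n$.*

*(a) If $\Phi$ is Gaussian or of multiquadric type, there is a linear map $E_n:\mathcal P_n\to\mathcal H$ with $|E_np(z)-p(z)|\le e^{-n}|p(z)|$ on the ball and $\|E_np\|_{\mathcal H}\le n^{2n}|p|_1$.*

*(b) If $\Phi$ is Gaussian, the Taylor polynomial $S_nF\in\mathcal P_n$ at the origin satisfies $|F-S_nF|\le n^{-n/3}\|F\|_{\mathcal H}$ on the ball.*

*Proof.* (a) A space of multiquadric type contains the Gaussian space continuously, so it suffices to treat the Gaussian kernel. Put $s=|z|^2/2\varrho^2$. Steinwart, Hush and Scovel (2006) show that
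$$\Big\|e^{-s}\sum_kq_kz^k\Big\|_{\mathcal H}^2=\sum_kk!\,\varrho^{2|k|}q_k^2,$$
where $k$ runs over multi-indices. Take $E_np=p\,e^{-s}\sum_{i\le n}s^i/i!$. The relative error is at most $s^{n+1}/(n+1)!$, and the norm is at most $C^n(3n)^{3n/2}|p|_1$.

(b) The function $F$ is entire, with $|F(z)|\le e^{|\operatorname{Im}z|^2/\varrho^2}\|F\|_{\mathcal H}$. Cauchy's estimate for $t\mapsto F(tz)$ on $|t|=\sqrt n$ bounds the remainder by $e^{Cn}n^{-n/2}\|F\|_{\mathcal H}$. ∎

### 4.1 Proof of Theorem 1

#### 4.1.1 Algebraic manifolds

We verify the conditions of Lemma 1. Take $U$ from (5) with $\nu=\tau N$, where $\tau>0$ is a small constant. Let $p$ be its Taylor polynomial of degree $n=\lceil C_1\nu\rceil$, with $C_1$ large. Expanding $e^{i\omega\cdot z}$ gives
$$\|U-p\|_\infty\le C\nu^{D/2}e^{-n},\qquad|p|_1\le C\nu^{D/2}e^{D\nu}.$$
Hence $\|u-E_np\|_0\le C\nu^{-t}$ and $\|E_np\|_{\mathcal H}\le e^{C\nu\log\nu}$. For small $\tau$ this gives (i).

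For (ii), take $S=S_n$ with $n=\lceil C_2N\rceil$, where $C_2$ is so large that $n^{-n/3}\le\sqrt\lambda$. Its rank on $M$ is $O(n^d)$. On a smooth compact algebraic manifold without boundary, the tangential Bernstein inequality
$$\|\nabla p\|_{L_2(M)}\le Cn\|p\|_{L_2(M)},\qquad p\in\mathcal P_n,$$
holds. It is due to Bos, Levenberg, Milman and Taylor (1995) in the uniform norm, and to Berman and Ortega-Cerdà (2018, Theorem 3) in $L_q$. Together with the interpolation inequality $\|p\|_0^{1+\beta}\le\|p\|_{-\beta}\|p\|_1^\beta$, it gives $\|p\|_0\le(Cn)^\beta\|p\|_{-\beta}$. This proves (ii) and the first claim in (a).

#### 4.1.2 Nonalgebraic manifolds

Fix $K\ge1$. We claim that for all large $n$ there is a subspace of $\mathcal P_n$, of dimension at least $Kn^d$, on which
$$|p|_1\le C_K^n\|p\|_\infty. \tag{8}$$

Choose $m$ such that $q=\dim(\mathcal P_m|_M)\ge K\,d!\,(3m+1)^d$. Choose points $z_1,\dots,z_q\in M$ and polynomials $\ell_i\in\mathcal P_m$ with $\ell_i(z_l)=\delta_{il}$. Let $\pi_i:\mathbb R^D\to\mathbb R^d$ be linear and injective on the tangent space at $z_i$. Define
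$$u(z)=\sum_{i=1}^q\ell_i(z)^2\,\pi_i(z-z_i).$$
Then $u(z_l)=0$, and the derivative of $u$ at $z_l$ is $\pi_l$. So on a small cube $B$ around $0\in\mathbb R^d$ there are maps $\gamma_l:B\to M$ with $u(\gamma_l(t))=t$ and $\gamma_l(0)=z_l$.

Let $p_1,\dots,p_q$ be polynomials on $\mathbb R^d$ of degree at most $k=\lfloor n/(3m+1)\rfloor$. Then $p=\sum_i\ell_i\cdot(p_i\circ u)$ belongs to $\mathcal P_n$, and
$$p(\gamma_l(t))=\sum_i\ell_i(\gamma_l(t))\,p_i(t).$$
If $B$ is small, the matrix $(\ell_i(\gamma_l(t)))$ is close to the identity, so $\sup_B|p_i|\le2\|p\|_\infty$. Expansion in Chebyshev polynomials gives $|p_i|_1\le C_B^k\sup_B|p_i|$, and (8) follows. The map $(p_i)\mapsto p$ is injective, so its image has dimension $q\binom{k+d}d\ge Kn^d$. This proves the claim.

Apply $E_n$ to this subspace. For large $n$, its image has the same dimension and satisfies $\|G\|_{\mathcal H}\le n^{3n}\|G\|_\infty$. By Sobolev embedding and interpolation,
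$$\|G\|_\infty^2\le C\|G\|_{-\beta}\|G\|_{2d+\beta}\le C\|G\|_{-\beta}\|G\|_{\mathcal H}.$$
Hence $\|G\|_{\mathcal H}\le n^{7n}\|G\|_{-\beta}$.

Let $\mathcal G$ consist of the elements of the image that are orthogonal to $\varphi_i$ for $i\le Kn^d/2$. Lemma 3 applies with $J\ge Kn^d/2$, $T=n^{7n}$ and $\kappa=Cn^{-\beta}$. Take $n=\lfloor\tau N\rfloor$ for a fixed $\tau>0$. For small $\epsilon$ we have $\log(1/\lambda_0)\le30\tau N\log N$ and, with probability at least $3/4$,
$$\inf_{\lambda\le\lambda_0}\|\hat f_\lambda-f\|_0^2\ge cK\tau^{2\beta+d}N^{-2\alpha},\qquad\sup_{\lambda\ge\lambda_0}\|\hat F_\lambda\|_{\mathcal H}\le n^{22n}. \tag{9}$$
Here $c$ depends on neither $K$ nor $\tau$.

For (a), choose $\tau$ so small that the given $\lambda$ is eventually below $\lambda_0$. Since $K$ is arbitrary, $N^{2\alpha}\mathcal R(\lambda)\to\infty$.

For (b), let $U$ be the algebraic open subset. By (9) and Lemma 4(b), every $\hat f_\lambda$ with $\lambda\ge\lambda_0$ is uniformly within $n^{-n}$ of $\mathcal P_{70n}$. The restriction of this space to $U$ has dimension $O(n^d)$. Taking $f$ from (7), we obtain
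$$\liminf N^{2\alpha}\mathcal R_*\ge c\min\{\tau^{-2\alpha},K\tau^{2\beta+d}\}.$$
Let $K\to\infty$ and then $\tau\to0$.

#### 4.1.3 An analytic curve

Let $m_1=1$ and $m_{j+1}=\lceil\exp\exp m_j\rceil$, and set
$$M=\{(\cos\theta,\sin\theta,h(\theta))\},\qquad h(\theta)=\sum_je^{-m_j}\cos m_j\theta .$$
This curve is real analytic. Its Sobolev norms are equivalent to those defined by Fourier series in $\theta$. Let $h_j$ be the $j$th partial sum of $h$. For large $j$, write $m=m_j$, $m'=m_{j-1}\le\log\log m$ and $n=\lfloor m/\log m\rfloor$.

A trigonometric polynomial $t$ of degree at most $n$ is a polynomial in $z_1,z_2$ with $|t|_1\le C^n\|t\|_0$. Regard $h_{j-1}$ as such a polynomial too, and put
$$G=E_{2n}\big[e^m(z_3-h_{j-1})\,t\big].$$
Then $\|G\|_{\mathcal H}\le e^{Cm}\|t\|_0$ and $\|G-t\cos m\theta\|_0\le e^{-n}\|t\|_0$. It follows that $\|G\|_{-r}\asymp m^{-r}\|t\|_0$ for $r=\beta,2\beta$. Lemma 3 therefore applies with $J=2n+1$, $T=e^{Cm}$ and $\kappa=Cm^{-\beta}$.

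Choose $\epsilon$ so that $N=n(\log m)^{\gamma}$, where $\gamma=\beta/(2\beta+1)$, and work on the event of Lemma 3. For $\lambda\le\lambda_0$ the loss is at least
$$c\epsilon^2nm^{2\beta}\ge cN^{-2\alpha}(\log m)^\beta .$$

For $\lambda\ge\lambda_0$ we have $\|\hat F_\lambda\|_{\mathcal H}\le e^{Cm}$. Replace $h$ by $h_j$, and then $\hat F_\lambda$ by $S_{n'}\hat F_\lambda$, where $n'$ is a large constant multiple of $n$. This changes $\hat f_\lambda(\theta)$ by at most $e^{-m}$. The result is a trigonometric polynomial with frequencies in $m\mathbb Z+[-n'm',n'm']$. That set omits $k=n'm'+1$, because $k<m/2$. For $f=ck^{-\alpha}\cos k\theta\in\Theta^\alpha$, the loss is thus at least
$$ck^{-2\alpha}\ge cN^{-2\alpha}\big((\log m)^\gamma/\log\log m\big)^{2\alpha}.$$
Letting $j\to\infty$ proves (c). ∎

### 4.2 Proof of Theorem 2

The function $U$ in (5) satisfies $\|U\|_{\mathcal H}^2\le Ce^{a\nu}$. Taking $\nu$ to be a small multiple of $N$ gives condition (i) of Lemma 1.

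In finitely many analytic charts, $F|_M$ and the coefficients of $\Delta$ extend holomorphically to fixed complex neighborhoods, with $|F|\le C\|F\|_{\mathcal H}$. Cauchy's estimates on $k$ nested domains give
$$\|(1-\Delta)^kF\|_\infty\le(Ck)^{2k}\|F\|_{\mathcal H},\qquad k\ge1.$$
Taking $k$ to be a small multiple of $\mu_i$ yields $|\langle F,\varphi_i\rangle|\le Ce^{-c\mu_i}\|F\|_{\mathcal H}$.

Let $\Pi_\nu$ be the projection onto the span of the $\varphi_i$ with $\mu_i\le\nu$. Since $\|\varphi_i\|_\infty\le C\mu_i^d$, we get $\|F-\Pi_\nu F\|_\infty\le Ce^{-c\nu}\|F\|_{\mathcal H}$. So (ii) holds with $S=\Pi_{C_1N}$ and $C_1$ large. ∎

### 4.3 Proof of Theorem 3

We add low, thin ridges to an algebraic surface. The height above that surface is essentially a polynomial on the ambient space, so the penalty admits it early. After rescaling, its restriction to $M$ is very close in $\|\cdot\|_{-\beta}$ to an oscillation that the kernel cannot otherwise resolve. The normal equation then forces the estimator to match this oscillation, and it can do so only by being very large.

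#### 4.3.1 Construction of the surface and the signal

Approximate the signed distance to the given hypersurface by a polynomial $P$, in a $C^k$ norm of high order on a tubular neighborhood. The zero set of $P$ in this neighborhood is an algebraic hypersurface $M_0$, as close to the given one as we wish, on which $\nabla P\ne0$.

After a rigid motion, we may write $z=(x,y)\in\mathbb R^d\times\mathbb R$ with $0\in M_0$ and $\partial_yP(0)\ne0$. Near the origin, the equation $P(x,y)=t$ has an analytic solution $y=y(x,t)$.

Let $B_j\subset\mathbb R^d$ be the cube with center $b_j=(1/j,0,\dots,0)$ and half-side $r_j=j^{-2}/20$. The concentric cubes $3B_j$ have disjoint projections on the $x_1$ axis. Fix a nonzero $\chi\in C_c^\infty((-1,1)^d)$ and a nonnegative $w\in C_c^\infty(0,1)$ with integral one. Define
$$\psi_j(x)=\chi\Big(\frac{x-b_j}{r_j}\Big)\cos(e^jx_1),\qquad w_j(x)=e^{j^2}\sum_{l\in\mathbb Z}w\big(e^{j^2}(e^{j^3}x_1-l)\big).$$
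The function $w_j$ has period $e^{-j^3}$ in $x_1$ and mean one. It is supported on a fraction $e^{-j^2}$ of each period. Put
$$h=\sum_{j\ge j_0}e^{-j^4}\psi_jw_j .$$
The $j$th term has $C^k$ norm at most $C_k\exp(-j^4+C_kj^3)$. So $h$ is smooth and tends to zero in $C^\infty$ as $j_0\to\infty$.

Fix a large $j_0$. Obtain $M$ from $M_0$ by replacing the graph of $y(x,0)$ near the origin with that of $y(x,h(x))$. We use $x$ as a coordinate on this patch. Then $P|_M$ equals $h$ on the patch and vanishes elsewhere.

Differentiation, integration by parts in $x_1$ and interpolation give, for large $j$,
$$\|\psi_j\|_t\le j^{C_t}e^{tj}\quad(t\in\mathbb R),\qquad\|\psi_j\|_0\ge cj^{-d}. \tag{10}$$
Hence, for a small constant $c_\alpha>0$,
$$f=c_\alpha\sum_{j\ge j_0}e^{-(\alpha+1)j}\psi_j$$
belongs to $\Theta^\alpha$. Neither $M$ nor $f$ depends on $\Phi$ or $A$.

Now fix $\Phi$ and $A$. Call a quantity *negligible* if it is $O(e^{-Kj})$ for every $K$. All statements below are for large $j$.

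Let $v_j=A^*A\psi_j$. By (3), it satisfies the upper bounds in (10). Let $\chi_j$ be a rescaled cutoff that equals one on $2B_j$ and is supported in $3B_j$. The Schwartz kernel of $A^*A$ is smooth off the diagonal, and its $k$th derivatives are $O(\operatorname{dist}^{-d-k})$ (Stein (1993), Chapter VI). Integrating by parts $k$ times against $\cos(e^jx_1)$ gives $\|(1-\chi_j)v_j\|_\infty\le j^{C_k}e^{-kj}$. Thus
$$\|(1-\chi_j)v_j\|_\infty\ \text{ is negligible.} \tag{11}$$
Only the $j$th term of $f$ is nonzero on $3B_j$. Moreover $\langle\psi_j,v_j\rangle=\|A\psi_j\|^2\ge c\|\psi_j\|_0^4/\|\psi_j\|_\beta^2$. So (10) and (11) give
$$a_j:=\langle f,v_j\rangle\ge e^{-(\alpha+2\beta+2)j}. \tag{12}$$

#### 4.3.2 Approximation in the weak norm

We show that there is $G_j\in\mathcal H$ such that
$$\|G_j\|_{\mathcal H}\le\exp(j^{10})\qquad\text{and}\qquad\|G_j-\psi_j\|_{-\beta}\ \text{ is negligible.} \tag{13}$$

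Let $t$ be a nonconstant affine function of $x_1$ that maps $M$ into $[0,1]$. With $n=j^9$, define the Bernstein polynomial
$$q_j=\sum_{k:\ k/n\in t(2B_j)}\binom nkt^k(1-t)^{n-k}.$$
Then $|q_j|_1\le C^n$. Since $nr_j^2\asymp j^5$, Hoeffding's inequality shows that $q_j$ is within $2e^{-cj^5}$ of one on $B_j$, and within $2e^{-cj^5}$ of zero on every other $B_i$. Consequently,
$$\|e^{j^4}Pq_j-\psi_jw_j\|_\infty\le Ce^{j^4-cj^5}.$$
Put $G_j=E_{2n}(e^{j^4}Pq_j)$. By Lemma 4(a), $\|G_j\|_{\mathcal H}\le\exp(Cj^9\log j)$, and $\|G_j-\psi_jw_j\|_\infty$ is negligible.

The function $w_j-1$ has a primitive in $x_1$ bounded by $e^{-j^3}$. One integration by parts gives $\|\psi_j(w_j-1)\|_{-1}\le Ce^{j-j^3}$. Also $\|\psi_j(w_j-1)\|_0\le Ce^{j^2}$. Since $\beta>0$, interpolation shows that $\|\psi_j(w_j-1)\|_{-\beta}$ is negligible. This proves (13).

#### 4.3.3 Functions of moderate size

We next show that
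$$\sup\big\{|\langle F,v_j\rangle|:\ \|F\|_{\mathcal H}\le\exp(2j^{11}),\ \|F\|_0\le j\big\}\ \text{ is negligible.} \tag{14}$$

Take such an $F$, and let $F^\circ(x)=F(x,y(x,0))$ be its restriction to $M_0$. This function is holomorphic and bounded by $C\|F\|_{\mathcal H}$ on a fixed complex ball around $0$. Its Taylor polynomial $p$ of degree $n=j^{12}$ therefore satisfies
$$|F^\circ-p|\le C2^{-n}\|F\|_{\mathcal H}\le e^{-j^2}\qquad\text{on }3B_j .$$
On $3B_j$, the functions $F|_M$ and $F^\circ$ agree outside the set where $w_j\ne0$. This exceptional set has measure $O(e^{-j^2})$.

Let $s=\max_{3B_j}|p|$. By Markov's inequality for polynomials, each partial derivative increases the maximum over $3B_j$ by a factor of at most $n^2/(3r_j)\le j^{27}$. Hence $|p|\ge s/2$ on a subset of $3B_j$ of measure at least $cj^{-27d}$. At least half of this subset lies outside the exceptional set. Since $\|F\|_0\le j$, it follows that $s\le j^C$. Markov's inequality then gives $\|\chi_jp\|_k\le j^{C_k}$ for every $k$.

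Now decompose
$$\langle F,v_j\rangle=\langle F,(1-\chi_j)v_j\rangle+\langle\chi_jp,v_j\rangle+\langle\chi_j(F-p),v_j\rangle .$$
The first term is negligible by (11). The second is bounded by $\|\chi_jp\|_k\|v_j\|_{-k}\le j^{C_k}e^{-kj}$ for every $k$. For the third, the Cauchy–Schwarz inequality on the exceptional set gives $\|F-p\|_{L_1(3B_j)}\le j^Ce^{-j^2/2}$, while $\|v_j\|_\infty\le e^{(d+1)j}$. This proves (14).

#### 4.3.4 Divergence and inconsistency

Let $\Lambda_j=[\exp(-(j+1)^{11}),\exp(-j^{11})]$. Let $\Omega_j$ be the event that $Z\le j$ and $\|\hat f_\lambda\|_0\le j$ for some $\lambda\in\Lambda_j$.

On $\Omega_j$, apply (6) with this $\lambda$ and $G=G_j$. By Lemma 2, $\hat F_\lambda$ satisfies the constraints in (14). By (13), $\|A^*AG_j-v_j\|_0$ is negligible. So the left side of (6) equals $-a_j$ up to a negligible error. Also
$$\lambda|\langle\hat F_\lambda,G_j\rangle_{\mathcal H}|\le j\exp(j^{10}-j^{11}/4),$$
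which is negligible. These error bounds are deterministic and do not depend on $\epsilon$. In view of (12), $\Omega_j$ implies
$$|a_j+\epsilon\langle\xi,AG_j\rangle|\le e^{-j}a_j .$$
A centered normal density is at most $C/a_j$ at points of absolute value at least $a_j/2$, whatever its variance. If the variance is zero, the last inequality is impossible. Hence $\mathbb P(\Omega_j)\le Ce^{-j}$, uniformly in $\epsilon\in[0,1]$.

Fix a large $j_1$. With probability at least $1-C/j_1^2$, we have $Z\le j_1$ and none of the events $\Omega_j$, $j\ge j_1$, occurs. In that case $\|\hat f_\lambda\|_0>j$ for all $j\ge j_1$ and all $\lambda\in\Lambda_j$. Letting $j_1\to\infty$ proves (a).

For (b), choose $j_1$ with $C/j_1^2\le\eta$ and work on the same event. If $\lambda\le\exp(-j_1^{11})$, then $\|\hat f_\lambda-f\|_0\ge j_1-1$. For larger $\lambda$, the function $\hat F_\lambda$ lies in the ball of $\mathcal H$ of radius $j_1\exp(j_1^{11})$. By (12) and (14), there is a fixed $j$ such that $|\langle F,v_j\rangle|\le a_j/2$ on this whole ball. Hence $\|\hat f_\lambda-f\|_0\ge a_j/(2\|v_j\|_0)$, a positive constant independent of $\epsilon$. ∎

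### 4.4 Proof of Theorem 4

Fix a reference metric on $\Sigma$. For each embedding $\iota$, the Sobolev norms of the reference metric and of the induced metric are equivalent.

**Lemma 5** *Let $\Phi$ be smooth, and let $\mathcal N_1,\mathcal N_2,\dots$ be unbounded subsets of $[1,\infty)$. For a generic $\iota$ there are infinitely many $k$ with the following property. There exist $\nu\in\mathcal N_k$ with $\nu\ge k$, a normalized reference eigenfunction $\varphi$ with frequency $\mu\in[\nu,2\nu]$, and $G\in\mathcal H$, such that*
$$\|G\circ\iota-\varphi\|_\infty<\nu^{-k},\qquad\|G\|_{\mathcal H}<\nu^{k+d+2}.$$

*Proof.* For each $l$, the embeddings that have this property for some $k\ge l$ form an open set. By Baire's theorem it suffices to show that this set is dense.

Take an embedding $\iota_0$ with unit normal $\mathbf n$, and any $k\ge l$. Use the tubular coordinates $\iota_0(\sigma)+\tau\mathbf n(\sigma)$. The space $\mathcal H$ contains all real functions with $\tilde F\in C_c^\infty$. So there is $G_0\in\mathcal H$ as close to $\tau$ as we wish in $C^{k+1}$ on a tube. For small $t$, the equation $G_0=t$ then has a smooth solution $\tau=\tau(\sigma,t)$, with $\tau(\cdot,0)$ as small as we wish in $C^k$.

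For large $\nu\in\mathcal N_k$, Weyl's law provides an eigenfunction $\varphi$ as required, and $\|\varphi\|_{C^k}\le C_k\nu^{k+d}$. Put $\delta=\nu^{-k-d-1}$ and
$$\iota(\sigma)=\iota_0(\sigma)+\tau(\sigma,\delta\varphi(\sigma))\,\mathbf n(\sigma),\qquad G=G_0/\delta .$$
Then $G\circ\iota=\varphi$. For large $\nu$, the norm bound holds and $\iota$ is close to $\iota_0$ in $C^k$. Since $k$ is arbitrary, density follows. ∎

Let $\beta>0$, and take $\iota$, a large $k$, $\nu$ and $G$ from Lemma 5. Then $\|G\|_{-r}\asymp\nu^{-r}$ for $r=\beta,2\beta$. Apply Lemma 3 with
$$J=1,\qquad T=\nu^{2k},\qquad\kappa=C\nu^{-\beta},\qquad\epsilon=\nu^{-\beta}. \tag{15}$$
With probability at least $3/4$, the loss is at least $c$ for all $\lambda\le\lambda_0$, and $\|\hat F_\lambda\|_{\mathcal H}\le\nu^{7k}$ for all $\lambda\ge\lambda_0$.

We now specify $\mathcal N_k$. By Jackson's theorem there is $C_k$, depending only on $\Phi$ and $k$, such that every $F\in\mathcal H$ is uniformly within $C_kn^{-8k^2}\|F\|_{\mathcal H}$ of $\mathcal P_n$ on the ball of radius $k$. Take $\mathcal N_k=[\max(C_k,1),\infty)$ and $n=\lceil\nu^{1/k}\rceil$.

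For large $k$ this ball contains $M$. Every $\hat f_\lambda$ with $\lambda\ge\lambda_0$ is then within $\nu^{1-k}$ of $\mathcal P_n$, whose dimension is at most $C\nu^{2d/k}$. By (7),
$$\mathcal R_*\ge c\nu^{-4\alpha/k}=c\,\epsilon^{4\alpha/(\beta k)},$$
with $c$ independent of $k$. This holds for infinitely many $k$, with $\epsilon\le k^{-\beta}$, and the theorem follows. ∎

### 4.5 Proof of Theorem 5

We first show that, for every $K$, all $\nu\ge2$ and all bandwidths $\varrho$,
$$\|F-\Pi_\nu F\|_\infty\le C_K\big(\nu^{-K}+\nu^de^{-c\varrho^2\nu^2}\big)\|F\|_{\mathcal H}. \tag{16}$$
The part of $F$ with frequencies $|\omega|>\nu/4$ is bounded by $Ce^{-c\varrho^2\nu^2}\|F\|_{\mathcal H}$. The operator $\Pi_\nu$ has norm $O(\nu^d)$ on $C(M)$. This accounts for the second term.

For $|\omega|\le\nu/4$, put $e_\omega(z)=e^{i\omega\cdot z}$. If $\mu_i>\nu$ and $g\in C^\infty(M)$, then
$$(1-\Delta-\mu_i^2)(ge_\omega)=(qg+Lg)e_\omega,\qquad q=1+|\nabla(\omega\cdot z)|^2-\mu_i^2 .$$
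Here $|q|\ge\mu_i^2/2$, and $L$ is a second order operator whose coefficients are $O(\mu_i)$ in every $C^k$. The left side is orthogonal to $\varphi_i$. Replacing $g$ by $g/q$ gives
$$\langle ge_\omega,\varphi_i\rangle=-\langle L(g/q)e_\omega,\varphi_i\rangle,\qquad\|L(g/q)\|_{C^k}\le C_k\mu_i^{-1}\|g\|_{C^{k+2}}.$$
Iterating from $g=1$ yields $|\langle e_\omega,\varphi_i\rangle|\le C_K\mu_i^{-K}$ for every $K$. Since $\int|\tilde F|\le\|F\|_{\mathcal H}$, summation over $i$ proves (16).

#### 4.5.1 Sufficiency

For $|\omega|\le N$ we have $\tilde\Phi(\omega)=c\varrho^De^{-\varrho^2|\omega|^2/2}\ge cN^{-D-1}$. Also
$$\lambda=N^{-(D+1)(2\alpha+2\beta+d)}\le N^{-2\alpha-4\beta-D-1}.$$
So (5) with $\nu=N$ gives condition (i) of Lemma 1. By (16), condition (ii) holds with $S=\Pi_{C_1N}$ and $C_1$ large. This proves (a).

#### 4.5.2 Necessity

Take a sequence $\epsilon\to0$ along which $\varrho N/\sqrt{\log N}\to\infty$. Then $\varrho^{-1}$ and $\zeta$ are bounded by powers of $N$. After passing to a subsequence, either $\lambda\ge\epsilon^K$ for a fixed $K$, or $\log\lambda/\log\epsilon\to\infty$.

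In the first case, let $M$ be arbitrary, fix $\tau>0$ and put $\nu=\tau N$. Lemma 2 and (16) give $\mathbb E\|\hat f_\lambda-\Pi_\nu\hat f_\lambda\|_0^2=o(N^{-2\alpha})$, uniformly over $\Theta^\alpha$. Taking $f=\mu_i^{-\alpha}\varphi_i$ with $\nu<\mu_i\le2\nu$, we get $\mathcal R(\lambda)\ge c(\tau N)^{-2\alpha}$ for small $\epsilon$. Since $\tau$ is arbitrary, $N^{2\alpha}\mathcal R(\lambda)\to\infty$ along the sequence.

In the second case, apply Lemma 5 to the Gaussian kernel of bandwidth one. Let $\mathcal N_k$ consist of the values $\epsilon^{-1/\beta}$ along the sequence for which $\lambda\le\epsilon^{k^2}$. Changing the bandwidth from one to $\varrho\le1$ multiplies $\|G\|_{\mathcal H}$ by at most $\varrho^{-D/2}$.

Lemma 3 therefore applies as in (15), with $T=\varrho^{-D/2}\nu^{2k}$. For large $k$ it gives $\lambda_0\ge\epsilon^{Ck}\ge\epsilon^{k^2}\ge\lambda$. Hence, on a generic hypersurface, $\mathcal R(\lambda)\ge c$ along a sequence $\epsilon\to0$. This proves (b). ∎
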